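\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{req}{Remark}
\newtheorem{exe}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mean}[1]{\langle #1\rangle}

\begin{document}

\title{Averaging the Lipschitz Coefficient in the Finite Time Stability of Fractional-Order Time Delay Systems: A Transition at Order One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed point criterion for Finite Time Stability (FTS) of Caputo systems of order $\beta\in(0,1)$ with a continuous time-varying delay uses the maximum of a time-dependent Lipschitz coefficient. We study the best factor $K(\beta,p)$ such that this maximum can be replaced, inside the Mittag-Leffler function and up to a constant prefactor, by that factor times the $L^p$ mean, for all systems and all delays. We prove that $K(\beta,p)=1$ for some finite $p$ if and only if $\beta>1/2$. As $p\to\infty$, the excess $K-1$ is asymptotic to an explicit multiple of $p^{-(1-\beta)/(1-2\beta)}$ if $\beta<1/2$, and is $e^{-(\pi+o(1))p}$ if $\beta=1/2$. As $\beta\downarrow1/2$, the exponent beyond which $K=1$ is asymptotic to $1/(4\pi(2\beta-1))$. Two examples illustrate the lower bounds.
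\end{abstract}

\section{Introduction}\noindent
A Fractional-Order Time Delay System (FOTDS) depends on its past in two ways: through the power-law kernel of the derivative and through a delayed argument. Finite Time Stability (FTS) asks that its solutions stay below a given level on a given interval, so an FTS criterion is only as good as the growth estimate behind it.

The estimates relevant here fall into two groups. In the first, the coefficients are bounded by constants. The inequality of Ye, Gao and Ding \cite{YGD} and related Gronwall inequalities lead to the criteria of Lazarevi\'c and Spasi\'c \cite{LS}, Phat and Thanh \cite{PT}, and Du and Jia \cite{DJ}. Ben Makhlouf \cite{BM} used a fixed point theorem instead, and allowed a time-dependent Lipschitz coefficient together with any continuous bounded delay. If $a(t)$ denotes the total Lipschitz coefficient, his bound on $[0,T]$ grows like $E_\beta((\max a+\eta)T^\beta)$, with $\eta>0$ arbitrary. The delay-free estimates of Diethelm and Tuan \cite{DT} also use the maximum of the coefficient. In the second group, the coefficient is measured in an integral norm by means of H\"older's inequality, as in the work of Medve\v{d} \cite{Med}. See Zhu \cite{Zhu} and Lin and Yong \cite{LY} for coefficients in $L^p$ with $p>1/\beta$, Asadzade et al.\ \cite{AGM} for a constant delay, and Wan et al.\ \cite{WFL} for a recent inequality with time-varying delay. These are upper estimates. We know of no earlier result on the best growth rate for an $L^p$ coefficient and a time-varying delay.

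This paper asks how far the bound of \cite{BM} can be improved by averaging $a$. At order one, the classical Gronwall inequality replaces $\max a$ by the arithmetic mean, whatever the delay. We show that for $1/2<\beta<1$ the maximum can be replaced by the $L^p$ mean if $p$ is large enough, at the price of a constant prefactor. For $\beta\le1/2$ no finite $p$ works for all systems and delays, and we give upper and lower bounds for the loss that match as $p\to\infty$. For every $\beta\in(0,1)$ the true loss is $o(1/p)$, whereas the H\"older argument with the best exponential weight loses a term of order $1/p$ (Remark \ref{holder}).

The obstruction comes from the interplay of the two kinds of memory. A short pulse in the coefficient produces a peak in the solution, after which a fractional system relaxes. A time-varying delay can keep reading the peak during the relaxation. Our lower bound uses one pulse per sampling period. The main work is the upper bound, which shows that no other choice of coefficient and delay does asymptotically better.

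\section{Basic results}\noindent
Throughout, $0<\beta<1$. Put $k(t)=t^{\beta-1}/\Gamma(\beta)$ for $t>0$ and $k(t)=0$ for $t\le0$, and let $\gamma(t)=k(t)e^{-t}$, a probability density. Convolution on $\R$ is written $u*w$. For a function $u$ on $[0,T]$ we write
$$I^\beta u(t)=\int_0^tk(t-s)u(s)\,ds,\qquad u^*(t)=\max_{[0,t]}u,\qquad \mean{u}_p=\Big(\frac1T\int_0^T|u|^p\Big)^{1/p}.$$

\begin{defi}
The Caputo derivative is ${}^CD^\beta_0u=\frac{d}{dt}I^{1-\beta}(u-u(0))$. The Mittag-Leffler function is $E_\beta(t)=\sum_{j\ge0}t^j/\Gamma(j\beta+1)$.
\end{defi}

\begin{req}
We use the following standard facts (see \cite{GKMR}). The equation $u=I^\beta u+I^\beta w$ has the solution $u=R*w$, where $R$ has Laplace transform $1/(s^\beta-1)$ and all functions vanish for $t<0$. Moreover $E_\beta(t^\beta)=1+\int_0^tR$. Separating the pole from the branch cut gives, for $t>0$,
\begin{equation}\label{res}
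R(t)=\frac{e^t}{\beta}+S(t),\qquad S(t)=\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{\xi^\beta e^{-\xi t}\,d\xi}{\xi^{2\beta}-2\xi^\beta\cos\pi\beta+1}.
\end{equation}
The integrand is at most $C\min(\xi^\beta,\xi^{-\beta})e^{-\xi t}$. Hence, with $C$ locally bounded in $\beta$,
\begin{equation}\label{S}
0\le S\le Ck,\qquad \int_0^\infty S\le C,\qquad e^t\le E_\beta(t^\beta)\le Ce^t\quad(t\ge0).
\end{equation}
\end{req}

\begin{lemma}\label{comp}
Let $a\ge0$ be bounded and measurable and let $H\in C[0,T]$. Let $\mathcal T:C[0,T]\to C[0,T]$ preserve order and satisfy $|\mathcal Tu-\mathcal Tw|\le|u-w|^*$; an example is $\mathcal Tu=u^*$. Then $z=H+I^\beta(a\,\mathcal Tz)$ has a unique continuous solution. It lies above every continuous subsolution and below every continuous supersolution.
\end{lemma}
\begin{proof}
As in \cite{BM}, use the norm $\max_t|u(t)|/E_\beta(2At^\beta)$, where $A>\sup a$. The right side is then an order-preserving contraction with constant $1/2$. Its iterates increase from a subsolution and decrease from a supersolution.
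\end{proof}

We consider the FOTDS
\begin{equation}\label{sys}
{}^CD_0^\beta x(t)=F\big(t,x(t),x(t-g(t)),d(t)\big),\quad 0\le t\le T,\qquad x=\nu\ \text{ on }[-\bar g,0],
\end{equation}
with $x(t)\in\R^n$, in its usual integral form. The functions $F,g,d,\nu$ are continuous, $0\le g(t)\le\bar g$, $F(t,0,0,0)=0$, and
$$\|F(t,u_0,u_1,u_2)-F(t,w_0,w_1,w_2)\|\le\sum_{i=0}^2\kappa_i(t)\|u_i-w_i\|$$
with continuous $\kappa_i\ge0$. The total Lipschitz coefficient is $a=\kappa_0+\kappa_1$. The systems of \cite{BM} have $\kappa_i=\|A_i\|+\kappa$, and the number $a_0+a_1$ used there is $\max a$. We write $\|\nu\|$ for the supremum norm.

\begin{defi}\cite{PT,BM}
System \eqref{sys} is robustly FTS with respect to $\{\varepsilon_1,\varepsilon_2,\rho,T\}$ if $\max_{[0,T]}\|x\|\le\varepsilon_2$ whenever $\|\nu\|\le\varepsilon_1$ and $\max_{[0,T]}\|d\|\le\rho$.
\end{defi}

\begin{defi}
For $1\le p<\infty$, let $K(\beta,p)$ be the infimum of the numbers $K>0$ for which there is a constant $C$ such that
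\begin{equation}\label{defK}
\max_{[0,T]}\|x\|\le C\,\|\nu\|\,E_\beta\big(K\mean{a}_pT^\beta\big)
\end{equation}
for all $T>0$, all systems \eqref{sys} of order $\beta$ with $d=0$, and all $\nu$. The infimum of the empty set is $\infty$.
\end{defi}

The function $K(\beta,\cdot)$ is nonincreasing. The equation ${}^CD_0^\beta x=x$ and \eqref{S} show that $K(\beta,p)\ge1$.

For $J=[0,T]$, define the growth factor $\G(a,J)=\max_Jz$, where $z=1+I^\beta(az^*)$. For other compact intervals $J$, define it by translation.

\begin{lemma}\label{growth}
{\rm(a)} If $\|d\|\le\rho$ on $[0,T]$, the solution of \eqref{sys} satisfies
$$\max_{[0,T]}\|x\|\le\big(\|\nu\|+\rho\max I^\beta\kappa_2\big)\,\G(a,[0,T]).$$
{\rm(b)} If $t_1<t_2<t_3$, then $\G(a,[t_1,t_3])\le\G(a,[t_1,t_2])\,\G(a,[t_2,t_3])$.\\
{\rm(c)} If $|J|\le1$ and $r=2/\beta$, then $\log\G(a,J)\le C(1+\int_Ja^r)$, with $C$ locally bounded in $\beta$.
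\end{lemma}
\begin{proof}
(a) The function $u=\max(\|x\|,\|\nu\|)$ satisfies $u\le\|\nu\|+\rho\max I^\beta\kappa_2+I^\beta(au^*)$. Apply Lemma \ref{comp}.

(b) Let $z$ be the solution starting at $t_1$, and let $G=\max_{[t_1,t_2]}z$. Since $k$ decreases on $(0,\infty)$, for $t\ge t_2$ we have
$z(t)\le z(t_2)+\int_{t_2}^tk(t-s)a(s)\max_{[t_1,s]}z\,ds$.
Thus $\max(z/G,1)$ is a subsolution of the problem on $[t_2,t_3]$.

(c) We have $k\in L^{r'}(0,1)$, where $r'$ is the conjugate exponent. Cut $J$ into at most $1+C\int_Ja^r$ intervals on each of which $\|a\|_{L^r}\|k\|_{L^{r'}(0,1)}\le1/2$. On each of them $\G\le2$, by H\"older's inequality. Now use (b).
\end{proof}

\section{Stability analysis}
Put $\sigma=\beta/(1-\beta)$. Our main result is the following.

\begin{theo}\label{main}
{\rm(i)} If $0<\beta<1/2$, then $K(\beta,p)>1$ for every finite $p$, and
$$K(\beta,p)-1\sim\frac{1-2\beta}{2\beta}\left(\frac{2\pi}{p\,\sin(\pi\sigma)\,\Gamma(\beta)^{1+\sigma}}\right)^{\frac{1-\beta}{1-2\beta}}\qquad(p\to\infty).$$
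{\rm(ii)} $K(1/2,p)>1$ for every finite $p$, and $K(1/2,p)-1=e^{-(\pi+o(1))p}$ as $p\to\infty$.\\
{\rm(iii)} If $1/2<\beta<1$, there is a finite $p^*(\beta)\ge1$ such that $K(\beta,p)=1$ for $p>p^*(\beta)$ and $K(\beta,p)>1$ for $p<p^*(\beta)$. It satisfies
$$\lim_{\beta\downarrow1/2}(2\beta-1)\,p^*(\beta)=\frac1{4\pi}.$$
\end{theo}

We deduce it from a reduction to a maximization in one variable. For $p>1$, let $q=p/(p-1)$ and define
\begin{gather*}
\Phi(w)=\frac{(1+w)^q-1-qw}{q}\quad(w\ge-1),\qquad \Omega(L)=\frac1L\int_0^L\Phi\big(Lk(u)\big)\,du,\\
\E(b)=\sup_{0<L\le1}\Big(\Omega(L)-\frac{bL}{2}\Big).
\end{gather*}
In the extremal systems $L$ is the sampling period, $L/2$ is the loss caused by the mean delay, and $\Omega(L)$ is the gain from the pulses.

\begin{theo}\label{red}
Let $B\subset(0,1)$ be compact and let $0<\theta\le1/2$. There are $C_0=C_0(B)$ and $p_0=p_0(B,\theta)$ such that, for $\beta\in B$ and $p\ge p_0$,
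\begin{equation}\label{two}
(1-\theta)\,\E(1+\theta)\le K(\beta,p)-1\le\Delta:=(1+\theta)\,\E(1-\theta).
\end{equation}
For these $\beta$ and $p$, system \eqref{sys} is robustly FTS with respect to $\{\varepsilon_1,\varepsilon_2,\rho,T\}$ if
\begin{equation}\label{crit}
C_0\big(\varepsilon_1+\rho\max I^\beta\kappa_2\big)\,E_\beta\big((1+\Delta)\mean{a}_pT^\beta\big)\le\varepsilon_2.
\end{equation}
\end{theo}

In the lemmas below and in the proof of Theorem \ref{red}, $\beta\in B$ and the positive constants $c,C$ depend only on $B$. The phrase ``for large $p$'' and the symbol $o(1)$ refer to $p\to\infty$, with thresholds and rates depending only on $B$ and $\theta$.

Since $\Phi(0)=\Phi'(0)=0$ and $p\Phi''(w)=q(1+w)^{q-2}$, for large $p$ we have
\begin{align}
&\Phi(\lambda w)\le\lambda^2\Phi(w),\quad \Phi(w+w')\le\Phi(w)+\Phi(w')+\tfrac2pww' &&(w,w'\ge0,\ \lambda\ge1),\label{P1}\\
&p\Phi(w)\le\min\big(w^2,Cw^{1+\beta/2}\big)&&(w\ge0),\label{P2}\\
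&\tfrac14w^2\le p\Phi(w)\le2w^2,\quad p\Phi(w)=\tfrac q2w^2+O(|w|^3)&&(-\tfrac12\le w\le1).\label{P3}
\end{align}
The substitution $w=Lk(u)$ gives, for $0<L\le1$,
\begin{equation}\label{Om}
\Omega(L)=\frac{(1+\sigma)L^\sigma}{\Gamma(\beta)^{1+\sigma}}\int_{w_0}^\infty\frac{\Phi(w)}{w^{2+\sigma}}\,dw,\qquad w_0=\frac{L^\beta}{\Gamma(\beta)}\le1.
\end{equation}

\begin{lemma}\label{small}
For large $p$, uniformly in $0<L\le1$,
$$\Omega(L)\le CL^\beta/p\qquad\text{and}\qquad L^{2\beta}/p\le o(1)\,\big(\Omega(L)+L\big).$$
In particular, if $b\ge1/2$, then $0\le\E(b)\le C/p$, and the supremum defining $\E(b)$ may be restricted to $L\le C/p$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{P2}, because $(1-\beta)(1+\beta/2)<1$. It implies the statements about $\E$. If $\beta\ge1/2$ or $L\ge p^{-1/2}$, then $L^{2\beta}/p\le p^{-1/2}L$. Otherwise $\sigma<1$ and $w_0\le p^{-\beta/2}$, so \eqref{P3} and \eqref{Om} give
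$$p\,\Omega(L)\ge cL^\sigma\int_{w_0}^1w^{-\sigma}dw\ge cL^\sigma w_0^{1-\sigma}\log\frac1{w_0}\ge cL^{2\beta}\log p.$$
This proves the second bound.
\end{proof}

The next lemma shows that several holding intervals interact only through an error of lower order, whatever their lengths and positions.

\begin{lemma}\label{inter}
Let $J_i=(s_i,s_i+L_i)$ be finitely many disjoint intervals with $L_i\le1$. Put
$$W_i(s)=\int_{J_i}\big(k(s_i-s)-k(t-s)\big)\,dt\quad(s<s_i),\qquad W_i(s)=0\quad(s\ge s_i).$$
Then, for large $p$,
$$\int_\R\Phi\Big(\sum_iW_i\Big)\le\sum_iL_i\Omega(L_i)+\frac Cp\sum_iL_i^{1+2\beta}.$$
\end{lemma}
\begin{proof}
Number the intervals from left to right. As $k$ is decreasing and convex on $(0,\infty)$, the function $W_i$ is nonnegative and increases on $(-\infty,s_i)$. Also,
$$W_i(s_i-u)\le\min\big(L_ik(u),L_i^2|k'(u)|\big),\qquad \int_\R W_i=\int_0^{L_i}\!\!\int_0^tk(u)\,du\,dt\le L_i^{1+\beta}.$$
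Use the first term of the minimum for $u<L_i$, and the second term with \eqref{P2} for $u>L_i$. This gives $\int\Phi(W_i)\le L_i\Omega(L_i)+CL_i^{1+2\beta}/p$. By \eqref{P1}, it remains to prove that $\sum_{i<j}\int W_iW_j\le C\sum_iL_i^{1+2\beta}$.

For $i<j$, the monotonicity of $W_j$ gives
$$\int_\R W_iW_j\le L_i^{1+\beta}W_j(s_i)\le L_i^\beta\int_{J_i}W_j.$$
For fixed $j$, the pairs with $L_i\le L_j$ contribute at most $L_j^\beta\int_\R W_j\le L_j^{1+2\beta}$. For fixed $i$ and $s\in J_i$, disjointness gives
$$\sum_{j>i,\ L_j<L_i}W_j(s)\le L_i\sum_{j>i}\big(k(s_j-s)-k(s_j+L_j-s)\big)\le L_i\,k(s_i+L_i-s).$$
So the pairs with $L_j<L_i$ contribute at most $L_i^{1+\beta}\int_0^{L_i}k\le CL_i^{1+2\beta}$.
\end{proof}

For the lower bound we use the familiar representation of sampling by a sawtooth delay (see \cite{FSR}).

\begin{lemma}\label{samp}
For $L>0$ and $0<u<L$, let $Q_L(u)=L\sum_{j\ge0}e^{-(j+1)L}k(u+jL)$. Then $K(\beta,p)\ge\mean{Q_L}_q$ for every $p>1$, the mean being taken over $(0,L)$.
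\end{lemma}
\begin{proof}
Let $\alpha\ge0$ be smooth, with compact support in $(0,L)$ and $\mean{\alpha Q_L}_1=1$. Define an $L$-periodic coefficient by $a(mL-u)=\alpha(u)$, $m\in\mathbb Z$. Let $g(t)=t-L\lfloor t/L\rfloor$ on the support of $a$. Since $a$ vanishes near $L\mathbb Z$, we can extend $g$ to a smooth periodic function with values in $[0,L]$. Consider
\begin{equation}\label{ext}
{}^CD_0^\beta x(t)=a(t)\,x(t-g(t)),\qquad\nu\equiv1.
\end{equation}
The values $x_m=x(mL)$ satisfy
$$x_m=1+\sum_{j=0}^{m-1}b_jx_{m-1-j},\qquad b_j=\int_0^Lk(u+jL)\alpha(u)\,du,\qquad\sum_{j\ge0}b_je^{-(j+1)L}=1.$$
The $b_j$ decrease, so $\sum_{j\ge m}b_je^{(m-1-j)L}\le1$. By induction,
$$x_m\ge\sum_{j\ge0}b_je^{(m-1-j)L}=e^{mL}.$$
Take $T=mL\to\infty$ in \eqref{defK} and use \eqref{S}. This gives $K(\beta,p)\ge1/\mean\alpha_p$. By duality, the supremum of the right side over $\alpha$ is $\mean{Q_L}_q$.
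\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{red}]
Let $L\le C/p$. Put $\ell(u)=(j+1)L-u$ on $[jL,(j+1)L)$. The function $\ell-L/2$ has mean zero on each of these intervals, and $\gamma$ decreases. Treating the first interval separately and telescoping over the others, we get
$$\int_0^\infty\gamma\,\Big(\ell-\frac L2\Big)\le\frac L2\int_0^L\gamma+\frac{L^2}2\gamma(L)\le CL^{1+\beta}.$$
Therefore
\begin{equation}\label{m1}
\mean{Q_L}_1=\int_0^\infty\gamma\,e^{-\ell}\ge1-\frac L2-CL^{1+\beta}.
\end{equation}
The terms with $j\ge1$ in $Q_L$ add up to at least $\int_{2L}^\infty\gamma\ge1-CL^\beta$. Hence
$$e^{-L}Lk\le(Q_L-1)_++CL^\beta\quad\text{on }(0,L).$$
Multiply this by $1-\eta$, where $\eta=\theta/8$, and apply $\Phi$. Convexity with weights $1-\eta$ and $\eta$, together with \eqref{P1} and \eqref{P2}, gives
\begin{equation}\label{m2}
(1-\eta)^2e^{-2L}\,\Omega(L)\le\mean{\Phi(Q_L-1)}_1+\frac{CL^{2\beta}}{\eta p}.
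\end{equation}
By \eqref{m1}, \eqref{m2} and Lemma \ref{small}, for large $p$,
\begin{align}
\frac{\mean{Q_L}_q^q-1}{q}&=\mean{Q_L}_1-1+\mean{\Phi(Q_L-1)}_1\notag\\
&\ge\Big(1-\frac\theta4-o(1)\Big)\Omega(L)-(1+o(1))\frac L2
\ge\Big(1-\frac\theta2\Big)\Big(\Omega(L)-\frac{(1+\theta)L}2\Big).\label{low}
\end{align}
Put $X=(1-\theta/2)\E(1+\theta)$, so that $0\le X\le C/p$. Taking the supremum over $L$ and using Lemma \ref{samp}, we obtain
$$K(\beta,p)\ge(1+qX)^{1/q}\ge1+X-X^2\ge1+(1-\theta)\E(1+\theta)$$
for large $p$.
\end{proof}

\begin{proof}[Proof of the upper bound and the criterion in Theorem \ref{red}]
We show that, for large $p$, all $T>0$ and all continuous $a\ge0$,
\begin{equation}\label{key}
\log\G(a,[0,T])\le C+\int_0^T\psi,\qquad\psi=1+\frac{a^p-1}{\beta p}+\frac\Delta\beta.
\end{equation}
Cut $[0,T]$ at the integers into cells. Call a cell $J$ \emph{good} if $\int_Ja^p\le p^3$, and \emph{bad} otherwise. In Steps 1--4 we assume that all cells are good.

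\medskip\noindent\emph{Step 1: a problem on the whole line.}
Let $\delta=p^{-1/2}$. Put $v=\max(a-1,-\delta)$ on $[0,T]$ and $v=0$ elsewhere. Let
$$\varphi(v)=\frac{(1+v)^p-1-pv}{p}.$$
Young's inequality for the product $(1+v)(1+w)$ reads $vw\le\varphi(v)+\Phi(w)$ for $w\ge-1$. The quotient $\varphi(v)/v^2$ increases with $v$, because $\varphi''$ does, and $\varphi(-\delta)\ge\delta-\delta^2\ge\delta/2$. It follows that, on $[0,T]$,
\begin{equation}\label{cost}
v^2\le2\delta\varphi(v),\qquad v+(1-2\delta)\varphi(v)\le\frac{a^p-1}p.
\end{equation}
Indeed, the second inequality is clear where $v=a-1$, and where $v=-\delta$ its left side is at most $-2\delta\varphi(-\delta)\le-1/p$.

Let $z$ be the positive continuous function on $\R$ determined by
$$z(t)=e^t\quad(t\le0),\qquad z=k*\big((1+v)M\big),\qquad M(t)=\sup_{s\le t}z(s).$$
It exists by Lemma \ref{comp}, applied with the decreasing function $H(t)=\int_0^\infty k(t+u)e^{-u}du$, for which $H(0)=1$. Let $c_0=H(4^{1/\beta})/2\le1/2$. Then $H(t)+c_0t^\beta/2\ge2c_0$ for all $t\ge0$. On $[0,T]$ the function $N=M-c_0$ is positive and nondecreasing. Since $1+v\ge\max(a,1/2)$ and $\Gamma(1+\beta)\le1$,
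$$I^\beta(aN)\le I^\beta\big((1+v)N\big)\le z-H-c_0t^\beta/2\le N-c_0.$$
Lemma \ref{comp} now gives
\begin{equation}\label{GM}
\G(a,[0,T])\le M(T)/c_0.
\end{equation}

\medskip\noindent\emph{Step 2: $z$ stays close to its running maximum.}
For $u>0$ we have $M(t)\ge z(t)\ge\frac12u^\beta M(t-u)$. Iterating this with $u=4^{1/\beta}$ gives $M(t-u)\le2e^{-cu}M(t)$ for all $u\ge0$.

Let $r=2/\beta$. On $[0,T]$ we have $|v|\le\delta+a\mathbf 1_{\{a>1+\delta\}}$. The integral of $a^r\mathbf 1_{\{a>1+\delta\}}$ over a subinterval of length at most one is bounded by $2p^3(1+\delta)^{r-p}$, which is at most $\delta^r$ for large $p$. So $v$ has $L^r$ norm at most $2\delta$ on every unit interval. Apply H\"older's inequality on the intervals $[t-j-1,t-j]$, $j\ge0$, and sum. This yields
\begin{equation}\label{vM}
k*(|v|M)\le C\delta M.
\end{equation}
Put $h=1-z/M$. Given $t$, choose $\tau\le t$ with $z(\tau)=M(t)$. Since $k*M$ is nondecreasing, $z(\tau)-z(t)\le k*(vM)(\tau)-k*(vM)(t)$. By \eqref{vM},
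\begin{equation}\label{h}
0\le h\le C\delta.
\end{equation}

\medskip\noindent\emph{Step 3: the growing mode.}
The function $f=(v+h)M$ vanishes for $t<0$, and $z=k*z+k*f$. Thus $z=e^t+R*f$. By \eqref{res},
$$z=y+S*f,\qquad y(t)=e^t+\frac1\beta\int_{-\infty}^te^{t-s}f(s)\,ds.$$
We have $M-y=hM+S*f$. By \eqref{S}, \eqref{vM} and \eqref{h}, it follows that $y>0$ and $|M/y-1|\le C\delta$. Since $M$ is nondecreasing, the same identity gives $|M/y-1|\le2(h+S*|v+h|)$. Moreover, almost everywhere,
\begin{equation}\label{logy}
(\log y)'=1+\frac{v+h}{\beta}\,\frac My.
\end{equation}
Integrate over $[0,T]$. Convolution with $S$ is bounded on $L^2(0,T)$, so the Cauchy--Schwarz inequality, \eqref{cost} and \eqref{h} give
\begin{equation}\label{grow}
\beta\big(\log y(T)-T\big)\le\int_0^T\big[v+h+C(v^2+h^2)\big]\le\int_0^T\big[v+C\delta\varphi(v)+(1+C\delta)h\big].
\end{equation}

We also need a lower bound for the slope of $k*M$. As $v+h\ge-\delta$, \eqref{logy} gives $(\log y)'\ge1-C\delta$. Hence, for $u>0$,
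$$\frac{M(t-u)}{M(t)}\le\min\big(1,e^{C\delta-(1-C\delta)u}\big)\le e^{-u}+C\min(u,\delta).$$
By Tonelli's theorem, $k*M$ is the indefinite integral of
$$\int_{-\infty}^t k(t-s)\,dM(s)=\int_0^\infty|k'(u)|\big(M(t)-M(t-u)\big)\,du.$$
Since $\int_0^\infty|k'(u)|(1-e^{-u})\,du=1$ and $\int_0^\infty|k'(u)|\min(u,\delta)\,du=\int_0^\delta k$, we conclude that
\begin{equation}\label{slope}
(k*M)(t_2)-(k*M)(t_1)\ge(1-C\delta^\beta)\int_{t_1}^{t_2}M\qquad(t_1<t_2).
\end{equation}

\medskip\noindent\emph{Step 4: the integral of $h$.}
Let $J_i=(s_i,s_i+L_i)$ be the components of the open set $\{h>0\}$ that meet $(0,T)$. Then $s_i\ge0$, and on $J_i$ the function $M$ equals the constant $M_i=z(s_i)$. For $t\in J_i$, \eqref{slope} gives
\begin{equation}\label{gap}
0<h(t)\le-(1-C\delta^\beta)(t-s_i)+\int_\R v(s)\frac{M(s)}{M_i}\big(k(s_i-s)-k(t-s)\big)\,ds.
\end{equation}
The last integral is at most $C\delta$, by \eqref{vM}. Thus $L_i\le C\delta\le1$ and $\sum_iL_i\le T+1$.

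Take any finite subfamily of the $J_i$. Integrate \eqref{gap} over each $J_i$ and sum, to get
$$\sum_i\int_{J_i}h\le-(1-C\delta^\beta)\sum_i\frac{L_i^2}2+\int_\R v\Psi,\qquad\Psi=\sum_i\frac M{M_i}W_i-V.$$
Here $W_i$ is as in Lemma \ref{inter}, $V(s)=\int_0^{s_i+L_i-s}k\le CL_i^\beta$ on $J_i$, and $V=0$ outside these intervals. As $M\le M_i$ on the support of $W_i$, we have $-V\le\Psi\le W:=\sum_iW_i$.

Let $\lambda=1+\sqrt\delta$. Then $\lambda V\le1/2$ for large $p$. Young's inequality, \eqref{P1} and \eqref{P3} give
$$v\Psi\le\frac{\varphi(v)+\Phi(\lambda\Psi)}\lambda\le\frac{\varphi(v)}\lambda+\lambda\Phi(W)+\frac{4V^2}p.$$
By Lemma \ref{inter},
$$\sum_i\int_{J_i}h\le\frac1\lambda\int_0^T\varphi(v)+\sum_iL_i\Big[\lambda\Omega(L_i)+\frac{CL_i^{2\beta}}p-(1-C\delta^\beta)\frac{L_i}2\Big].$$
By Lemma \ref{small} and the inequality $(1+\theta/2)(1-\theta)<1$, for large $p$ the bracket is at most
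$$\Big(1+\frac\theta2\Big)\Big(\Omega(L_i)-\frac{(1-\theta)L_i}2\Big)\le\Big(1+\frac\theta2\Big)\E(1-\theta).$$
The subfamily was arbitrary and $\E(1-\theta)\ge0$, so
$$\int_0^Th\le\frac1\lambda\int_0^T\varphi(v)+\Big(1+\frac\theta2\Big)\E(1-\theta)\,(T+1).$$
Insert this in \eqref{grow}. The total coefficient of $\varphi(v)$ is $C\delta+(1+C\delta)/(1+\sqrt\delta)$, which is at most $1-2\delta$ for large $p$. By \eqref{cost},
$$\beta\big(\log y(T)-T\big)\le\int_0^T\frac{a^p-1}p+\Delta\,(T+1).$$
Together with \eqref{GM}, $M(T)\le2y(T)$ and $\Delta\le C/p$, this proves \eqref{key} when all cells are good. Denote the resulting constant by $C_1>0$.

\medskip\noindent\emph{Step 5: bad cells.}
Let $J$ be a bad cell and put $P=\int_Ja^p>p^3$. For $p\ge2r$, Lemma \ref{growth}(c) and H\"older's inequality give $\log\G(a,J)\le CP^{1/2}$. On the other hand, $\int_J\psi\ge P/p\ge p^{1/2}P^{1/2}$. Hence, for large $p$,
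$$\log\G(a,J)\le\int_J\psi-C_1.$$
Apply Steps 1--4, after a translation, to each maximal run of good cells. The number of these runs exceeds the number of bad cells by at most one. Lemma \ref{growth}(b) then gives \eqref{key} in general, with $C=C_1$.

\medskip\noindent\emph{Step 6: scaling.}
We may assume that $A=\mean a_p>0$. The coefficient $a(A^{-1/\beta}t)/A$ on $[0,A^{1/\beta}T]$ has $L^p$ mean one and the same growth factor as $a$. By \eqref{key}, the inequality $1+\Delta/\beta\le(1+\Delta)^{1/\beta}$ and \eqref{S},
$$\G(a,[0,T])\le e^{C_1}\exp\big((1+\Delta)^{1/\beta}A^{1/\beta}T\big)\le e^{C_1}E_\beta\big((1+\Delta)AT^\beta\big).$$
Lemma \ref{growth}(a) completes the proof, with $C_0=e^{C_1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Here $0<\sigma<1$. As $p\to\infty$, $p\Phi(w)$ tends to $\Phi_\infty(w)=(1+w)\log(1+w)-w$. Two integrations by parts give
$$(1+\sigma)\int_0^\infty\frac{\Phi_\infty(w)}{w^{2+\sigma}}\,dw=\frac1\sigma\int_0^\infty\frac{w^{-\sigma}}{1+w}\,dw=\frac\pi{\sigma\sin\pi\sigma}.$$
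By \eqref{P2}, \eqref{Om} and dominated convergence, uniformly for $L\le C/p$,
$$\Omega(L)=(1+o(1))\frac{A_\beta L^\sigma}p,\qquad A_\beta=\frac\pi{\sigma\sin(\pi\sigma)\,\Gamma(\beta)^{1+\sigma}}.$$
The function $A_\beta L^\sigma/p-bL/2$ is largest at $L=(2\sigma A_\beta/(bp))^{1/(1-\sigma)}=o(1/p)$. Thus, for fixed $b\ge1/2$,
$$\E(b)\sim\frac{b(1-\sigma)}{2\sigma}\Big(\frac{2\sigma A_\beta}{bp}\Big)^{1/(1-\sigma)}.$$
Insert this in \eqref{two}, let $p\to\infty$, and then let $\theta\to0$. Since $(1-\sigma)/\sigma=(1-2\beta)/\beta$ and $1/(1-\sigma)=(1-\beta)/(1-2\beta)$, we obtain the stated asymptotics. In particular $K(\beta,p)>1$ for large $p$, and so for all $p$ by monotonicity.

(ii) For $1/2\le\beta\le3/5$ we have $1\le\sigma\le3/2$. Then \eqref{P2}, \eqref{P3} and \eqref{Om} give, uniformly in $\beta$, $L\le1$ and large $p$,
\begin{equation}\label{near}
\frac{2\Omega(L)}L=\frac1{p-1}\left(\frac{(1+\sigma)L^{\sigma-1}}{\Gamma(\beta)^{1+\sigma}}\int_{w_0}^1w^{-\sigma}dw+O(1)\right).
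\end{equation}
For $\beta=1/2$ this becomes
$$\Omega(L)-\frac{bL}2=\frac L{2\pi(p-1)}\Big(\log\frac1L-b\pi(p-1)+O(1)\Big).$$
For $X\ge0$ we have $\sup_{0<L\le1}L(\log(1/L)-X)=e^{-X-1}$. So, for $1/2\le b\le3/2$, $\E(b)$ lies between two positive multiples of $e^{-b\pi p}/p$. We conclude from \eqref{two} as in (i).

(iii) For $\beta>1/2$ and $L\le1$, \eqref{P2} gives
$$\Omega(L)\le\frac Lp\int_0^Lk^2\le\frac{L}{p(2\beta-1)}.$$
Hence $\E(1/2)=0$ for large $p$, and \eqref{two} with $\theta=1/2$ gives $K(\beta,p)=1$. So $p^*(\beta)=\inf\{p\ge1:K(\beta,p)=1\}$ is finite, and it separates the two cases by monotonicity.

For $1/2<\beta\le3/5$, put $\xi=L^{2\beta-1}$, which ranges over $(0,1]$. Since $\sigma-1=(2\beta-1)(1+\sigma)$, formula \eqref{near} reads
$$\frac{2\Omega(L)}L=\frac1{(p-1)(2\beta-1)}\left(\frac\xi{\Gamma(\beta)^2}-\frac{\xi^{1+\sigma}}{\Gamma(\beta)^{1+\sigma}}+O(2\beta-1)\right).$$
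As $\beta\downarrow1/2$, the expression in large parentheses tends uniformly to $(\xi-\xi^2)/\pi$, whose maximum is $1/(4\pi)$. Fix $s>0$ and take $p=s/(2\beta-1)$. Then $p\to\infty$ and
$$\sup_{0<L\le1}\frac{2\Omega(L)}L\longrightarrow\frac1{4\pi s}.$$
Apply Theorem \ref{red} with $B=[1/2,3/5]$ and a fixed $\theta$ that is small in terms of $s$. If $4\pi s>1$, then eventually $\E(1-\theta)=0$, so $K(\beta,p)=1$. If $4\pi s<1$, then eventually $\E(1+\theta)>0$, so $K(\beta,p)>1$. This proves the limit.
\end{proof}

\begin{req}
For $\beta>1/2$ and large $p$, the proof of (iii) gives $\Delta=0$ in \eqref{crit}. The criterion then contains $E_\beta(\mean a_pT^\beta)$ itself, with no extra factor or parameter $\eta$ in the argument.
\end{req}

\begin{req}
The lower bounds persist if $T$ and $\bar g>0$ are prescribed. Indeed, rescaling $[0,mL]$ to $[0,T]$ in \eqref{ext} preserves $\mean a_pT^\beta$ and makes the delay at most $T/m$. Lemma \ref{samp} also shows that $K(\beta,p)=\infty$ for $p\le1/\beta$, because $k\notin L^{1/(1-\beta)}(0,L)$.
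\end{req}

\begin{req}\label{holder}
For comparison, we optimize the H\"older argument of \cite{Med} over exponential weights. Let $p>1/\beta$, $\mean a_p=1$, $z=1+I^\beta(az^*)$ and $U=e^{-\mu t}z^*$ with $\mu>0$. Then
$$U(t)\le1+\mu^{1/p-\beta}\|\gamma\|_{L^q}\Big(\int_0^ta^pU^p\Big)^{1/p}.$$
The classical Gronwall inequality for $U^p$ bounds the growth rate of $z^*$ by any number larger than $\mu+\mu^{1-\beta p}\|\gamma\|_{L^q}^p/p$. The best $\mu$ gives
$$K(\beta,p)\le\|\gamma\|_{L^q}\,\beta^\beta\Big(\beta-\frac1p\Big)^{\frac1p-\beta}=1+\frac{D_\beta}p+O(p^{-2}),\qquad D_\beta=1+\log\beta+\int_0^\infty\gamma\log\gamma.$$
Here $D_\beta>0$, since it is the relative entropy of $\gamma$ with respect to the exponential density of mean $\beta$. By Theorem \ref{main}, this excess has the wrong order for every $\beta\in(0,1)$.
\end{req}

\section{Illustrative examples}
The first example uses a single coefficient $\kappa$ for the present and the delayed state, exactly as in \cite{BM}. It shows that, for $\beta<1/2$, averaging already fails for analytic data and a small, slowly varying delay. We prescribe the solution and read off the coefficient, a device known from resonance constructions for hyperbolic equations \cite{CDS}. The second example describes an asymptotically extremal family.

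\begin{exe}
Fix $\beta<1/2$, $1\le p<\infty$ and $0<\mu\le1$. Constants may depend on these three numbers. For large $\omega$, put $\epsilon=\omega^{-\beta-1/2}$ and
\begin{gather*}
g(t)=\frac\mu\omega(1+\sin\omega t),\qquad Y(t)=e^t(1+\epsilon\cos\omega t),\\
Z(t)=e^t\Big(1+\epsilon\operatorname{Re}\big[(1+i\omega)^\beta e^{i\omega t}\big]\Big),\qquad\kappa(t)=\frac{Z(t)}{Y(t)+Y(t-g(t))}.
\end{gather*}
Then $0\le g\le2\mu/\omega$ and $|g'|\le\mu$, while $\kappa$ is positive, analytic and $2\pi/\omega$-periodic. Consider
\begin{equation}\label{ex1}
{}^CD_0^\beta x(t)=\kappa(t)\big(x(t)+x(t-g(t))\big),\qquad\nu\equiv1.
\end{equation}
Here $a=2\kappa$, and Lemma \ref{comp} applies with $\mathcal Tu(t)=\frac12\big(u(t)+u((t-g(t))_+)\big)$. Since $k*e^{\zeta t}=\zeta^{-\beta}e^{\zeta t}$ for $\operatorname{Re}\zeta>0$, we have $Y=k*Z$. The part of this convolution that comes from times $s\le2\mu/\omega$ is bounded. So a small positive multiple of $Y$ is a subsolution, and $x(t)\ge ce^t$.

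On the other hand,
$$a=1+\epsilon\operatorname{Re}\big[(1+i\omega)^\beta e^{i\omega t}\big]-\frac\epsilon2\big(\cos\omega t+\cos(\omega t-\mu-\mu\sin\omega t)\big)+O(1/\omega).$$
As $a-1=O(\omega^{-1/2})$, the mean over a whole number of periods is
$$\mean a_p=1-\frac\epsilon2\,\mathrm J_1(\mu)\cos\mu+O(1/\omega),$$
where $\mathrm J_1$ is the Bessel function. Now $\mathrm J_1(\mu)\cos\mu>0$, and $\epsilon\omega\to\infty$ because $\beta<1/2$. Hence $\mean a_p<1$ for large $\omega$. If $\mean a_p+\eta<1$, then $x(T)$ grows exponentially faster than $E_\beta((\mean a_p+\eta)T^\beta)$. Thus the main theorem of \cite{BM} becomes false when $a_0+a_1$ is replaced by $\mean a_p$.

The delay is what causes this growth. To see it, write $a=\sum_j\hat a_je^{ij\omega t}$, define $\lambda\in(0,1)$ by $\lambda^\beta=(1+\hat a_0)/2$, and put
$$\chi=\sum_{j\ne0}\frac{\hat a_je^{ij\omega t}}{(\lambda+ij\omega)^\beta-1},\qquad Y_0=e^{\lambda t}(1+\chi).$$
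The second derivative of $a$ with respect to $\omega t$ is $O(\omega^{-1/2})$, so $\chi=O(\omega^{-1/2})$. We have
$$Y_0-k*(aY_0)=k*\Big(e^{\lambda t}\big[\lambda^\beta-\hat a_0-(a-1)\chi\big]\Big),$$
and the bracket is at least $c\epsilon-C/\omega>0$. A multiple of $Y_0$ is therefore a supersolution of \eqref{ex1} with the same $\kappa$ and $g\equiv0$. Without the delay the solution is $O(e^{\lambda t})$, and with it the solution is at least $ce^t$. At order one this cannot happen, since the solution of \eqref{ex1} is then increasing and a delay can only slow it down.
\end{exe}

\begin{exe}
Let $\beta=1/3$, so that $\sigma=1/2$. Theorem \ref{main} gives
$$K(1/3,p)-1\sim\frac{2\pi^2}{\Gamma(1/3)^3\,p^2}\qquad(p\to\infty).$$
By \eqref{low}, this is asymptotically attained by the scalar systems \eqref{ext} with period $L=4\pi^2/(\Gamma(1/3)^3p^2)$ and with $\alpha$ sufficiently close in $L^p$ to the normalized multiple of $Q_L^{1/(p-1)}$. The corresponding limiting coefficient rises during each period and has a narrow pulse just before the next sample is taken.
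\end{exe}

\section{Conclusion}
For FOTDSs with arbitrary continuous bounded delays, the maximum of the Lipschitz coefficient in the FTS bound can be replaced by some finite $L^p$ mean, up to a constant prefactor, exactly when the order exceeds $1/2$. For the other orders we found the asymptotic size of the unavoidable loss as $p\to\infty$, on a logarithmic scale when $\beta=1/2$. We have not computed the constants $C_0$ and $p_0$ of Theorem \ref{red}, and the exact value of $p^*(\beta)$ for a fixed $\beta\in(1/2,1)$ remains open.

\end{document}
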